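# On the Cardinality of Loops in Programs with Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Meng showed that, on infinite universes, the loop formulas of finite sets of atoms may fail to characterize the stable models of a sentence. We ask how large the sets have to be. The *loop number* of a sentence is the least cardinal $\kappa$, if there is one, such that the loop formulas of sets of at most $\kappa$ atoms characterize its stable models on all universes. We determine which infinite cardinals are loop numbers. For disjunctive programs, and already for nondisjunctive ones, they are the suprema of the cardinalities of the $\omega$-models of first-order sentences. Hence, if any cardinal suffices for such a program, then one below $\beth_{\omega_1^{\mathrm{CK}}}$ does, and this bound is optimal. For programs with atomic heads and explicit quantifiers in bodies, well-ordered models take the place of $\omega$-models. For arbitrary sentences, they are the least infinite cardinals at which universal third-order sentences are true. All of these are already reached by allowing existential quantifiers in rule heads.

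## Introduction

By the theorem of Lin and Zhao (2004), a model of a finite propositional program that is not stable violates the loop formula of some loop. Chen et al. (2006) introduced loop formulas with variables. Lee and Meng (2008) extended them to disjunctive programs, programs with explicit quantifiers and arbitrary sentences, and compared them with the stable model semantics of Ferraris, Lee and Lifschitz (2007). On finite universes the two agree. On infinite universes, Lee and Meng restored the agreement by admitting infinite loops and "unbounded sets," which together they called extended loops.

Subsequent work has looked for conditions under which finite loops are enough (Lee and Meng 2011), or under which stable models are first-order definable (Zhang and Zhou 2010; Chen et al. 2011). To our knowledge, it has not been asked how large the loops must be when finite ones fail.

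Let $\lambda(F)$ be the least cardinal $\kappa$ such that every non-stable model of $F$ violates the loop formula of an extended loop with at most $\kappa$ atoms. If there is no such cardinal, write $\lambda(F)=\infty$. Three kinds of behavior are easy to find.

- For the rules $p(x)\leftarrow q(x)$ and $q(x)\leftarrow p(x)$, we have $\lambda=2$.
- For $p(x)\leftarrow p(f(x))$, we have $\lambda=\aleph_0$. It is enough to follow one orbit of $f$, but all orbits may be infinite.
- For $p(x)\leftarrow p(y)$, we have $\lambda=\infty$. If $p$ is identically true, only the set of all atoms violates its loop formula.

The Löwenheim–Skolem theorem might suggest that every loop number is finite, $\aleph_0$ or $\infty$. In fact there are finite function-free normal programs whose loop numbers are exactly $\aleph_1$ and exactly $2^{\aleph_0}$. We characterize the infinite cardinals that occur for each form of rule in the following table. Each entry names the logic that describes them.

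| Heads | Bodies: atoms and a negative formula | Bodies with explicit quantifiers |
|---|---|---|
| atoms | $\omega$-logic | well-ordering logic |
| disjunctions of atoms | $\omega$-logic | $\Pi^2_1$ |
| with explicit quantifiers | $\Pi^2_1$ | $\Pi^2_1$ |

Arbitrary sentences give nothing beyond the last row. Thus disjunction alone creates no new infinite loop numbers. Existential quantifiers in heads, which motivated Lee and Meng's extended programs, create all of them.

The next two sections recall the definitions and establish basic facts about loop numbers. We then treat disjunctive programs, programs with quantifiers in bodies, and arbitrary sentences, in that order. We work in ZFC.

## Review of Loop Formulas

We follow Lee and Meng (2008). Signatures and programs are finite, and programs have no function constants of positive arity. A program is identified with the conjunction of the universal closures of its rules.

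A formula is *negative* if all its predicate constants occur within antecedents of implications. Examples are equalities and formulas $\neg G$. A *disjunctive rule* is $A\leftarrow B,N$, where $A$ is a disjunction of atoms, $B$ is a conjunction of atoms and $N$ is negative. An *extended rule* is $H\leftarrow G$, where $H$ and $G$ are built from atoms and negative formulas by $\land,\lor,\forall,\exists$.

We use two further terms. A rule is *normal* if its head is an atom and its body is a conjunction of atomic formulas and their negations. It is *existential* if it has such a body and its head is a conjunction of atoms preceded by zero or more existential quantifiers.

For an interpretation $I$, let $\mathit{At}(I)$ be the set of true atoms $p(\boldsymbol\xi)$, where $\boldsymbol\xi$ is a tuple of elements of the universe. Let $\mathbf u$ be predicate variables corresponding to the predicate constants $\mathbf p$ of $F$. The formula $\mathit{NES}_F(\mathbf u)$ is defined by

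$$\mathit{NES}_{p_i(\mathbf t)}=p_i(\mathbf t)\land\neg u_i(\mathbf t),\qquad \mathit{NES}_{G\to H}=(\mathit{NES}_G\to\mathit{NES}_H)\land(G\to H).$$

The operation fixes equalities and $\bot$, and commutes with $\land,\lor,\forall,\exists$.

We identify a set $Y$ of atoms with a value of $\mathbf u$. Adapting the usual term (see Leone, Rullo and Scarcello 1997), we call $Y$ *unfounded* in $I$ if

$$I\models F,\qquad \emptyset\ne Y\subseteq\mathit{At}(I),\qquad I\models\mathit{NES}_F(Y).$$

This is a first-order property of the structure $(I,Y)$. For a finite nonempty set $Y$ of atoms with variables, the *first-order loop formula* $\mathit{FLF}_F(Y)$ is the universal closure of $\bigwedge Y\to\neg\mathit{NES}_F(Y)$, with membership in $Y$ spelled out by equalities. In a model of $F$ it says that no instance of $Y$ is unfounded.

The *dependency graph* of a rectified sentence $F$ with respect to $I$ has the atoms over the universe of $I$ as vertices. Its edges come from the instances of the strictly positive implications $G\to H$ of $F$. They lead from the strictly positive atoms of $H$ to the positive atoms of $G$ that lie outside negative subformulas. A nonempty set $Y$ of vertices is an *extended loop* if it is strongly connected, or if every nonempty strongly connected $Z\subseteq Y$ has an edge to $Y\setminus Z$.

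**Proposition 1** (Lee and Meng 2008, Propositions 3 and 3′). *A model of a sentence $F$ is stable iff it has no unfounded set. If $F$ is rectified, this holds iff the model has no unfounded extended loop.*

For negative $N$, the formula $\mathit{NES}_N(\mathbf u)$ is equivalent to $N$ (Lee and Meng 2008, appendix). This gives a convenient test for programs. Say that a head or body *survives* $Y$ if it is true when its negative subformulas are evaluated in $I$ and, elsewhere, the atoms of $Y$ are counted as false. A formula that survives $Y$ survives every subset of $Y$, and so is true in $I$. In a model $I$ of an extended program, a nonempty $Y\subseteq\mathit{At}(I)$ is unfounded iff

$$\text{in every instance of a rule, if the body survives }Y\text{ then the head survives }Y.\tag{1}$$

## Loop Numbers

### Definition and the Finite Case

**Definition 1.** The *loop number* $\lambda(F)$ is the least cardinal $\kappa$ such that every non-stable model of $F$ has an unfounded set of size at most $\kappa$. If there is none, $\lambda(F)=\infty$.

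We regard $\infty$ as larger than every cardinal. The phrase "infinite cardinal" never includes $\infty$. If $\mathit{FLF}_F(Y)$ is written in infinitary logic for infinite $Y$, then $\lambda(F)$ is the least bound on $|Y|$ under which $F$ and its loop formulas axiomatize the stable models.

The following lemma shows that Definition 1 agrees with the description in the introduction.

**Lemma 1.** *If $F$ is rectified, every unfounded set contains an unfounded extended loop.*

*Proof.* Let $Y$ be unfounded in $I$. For each predicate constant $p$, take a new constant $p'$ and conjoin to $F$ the rules

$$p(\mathbf x)\leftarrow\neg\neg p(\mathbf x),\neg p'(\mathbf x),\qquad p'(\mathbf x)\leftarrow\neg\neg p'(\mathbf x).$$

Make $p'(\boldsymbol\xi)$ true iff $p(\boldsymbol\xi)\in Y$. The unfounded sets of the expanded model are exactly the unfounded subsets of $Y$ in $I$. The new rules add no edges, so Proposition 1 gives the claim. ∎

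The finite case is settled by a standard compactness argument. Ferreira and Martins (2011) prove a related finite axiomatizability result for circumscription.

**Proposition 2.** *For any sentence $F$, the following are equivalent:*

- *(a) $F$ and all its first-order loop formulas axiomatize the stable models of $F$;*
- *(b) $F$ and finitely many of them do;*
- *(c) $\lambda(F)$ is finite.*

*Proof.* Treat $\mathbf u$ as predicate constants. Condition (a) says that "$\mathbf u$ is unfounded" is inconsistent with the loop formulas. By compactness it is inconsistent with finitely many of them, which gives (b). Under (b), the size of the largest set used bounds $\lambda(F)$. Clearly (c) implies (a). ∎

### Programs with a Prescribed Loop Number

All our examples consist of a first-order sentence and a few rules. Let $\varphi$ be a sentence of a signature $\tau$ without function constants of positive arity. Let $\Pi_0$ be an extended program whose object constants belong to $\tau$. Call the predicate constants of $\Pi_0$ outside $\tau$ *inner*.

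For $M\models\varphi$, let $M^+$ be the expansion of $M$ in which the inner predicates are identically true. A *solution over $M$* is a set of inner atoms that is unfounded in $M^+$ for $\Pi_0$. Let $s(M)$ be the least size of a solution.

**Lemma 2.** *Suppose that for every $M\models\varphi$ we have $M^+\models\Pi_0$ and there is a solution over $M$. Then one can effectively add normal rules to $\Pi_0$ so that the resulting program $\Pi$ satisfies*

$$\max(1,\lambda(\Pi))=\max\Bigl(1,\ \sup_{M\models\varphi}s(M)\Bigr).$$

*Proof.* Let $\varphi^+$ be the conjunction of $\varphi$ and the sentences $\forall\mathbf x\,p(\mathbf x)$ for inner $p$. Write $\varphi^+$ using only atomic formulas and the operations $\neg\theta\land\neg\eta$ and $\exists y\neg\theta$. For atomic $\theta$, let $a_\theta$ be $\theta$. For every other formula $\theta$ in this construction, let $a_\theta$ be a new predicate constant applied to the free variables of $\theta$. With further new constants $r'$ and $f$, add the rules

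$$\begin{array}{ll}
r(\mathbf x)\leftarrow\neg r'(\mathbf x),\qquad r'(\mathbf x)\leftarrow\neg r(\mathbf x)&\text{for each predicate constant }r\text{ of }\tau,\\
a_{\neg\theta\land\neg\eta}\leftarrow\neg a_\theta,\neg a_\eta,\\
a_{\exists y\neg\theta}\leftarrow\neg a_\theta,\\
f\leftarrow\neg f,\neg a_{\varphi^+}.
\end{array}$$

Let $I\models\Pi$. If some true atom with a new predicate constant heads no instance with a true body, then it forms an unfounded singleton.

Otherwise each $r'$ is the complement of $r$, each $a_\theta$ is equivalent to $\theta$, and $f$ is false. Hence $\varphi^+$ holds, and $I$ expands some $M^+$. Conversely, every $M^+$ has such an expansion to a model of $\Pi$.

In that expansion, every true atom that is not inner heads an instance with a true negative body. By (1) it belongs to no unfounded set. So the unfounded sets are exactly the solutions over $M$. ∎

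## Disjunctive Programs

Fix a unary predicate constant $O$ and a binary one $\prec$. A model of a first-order sentence is a *well-ordered model* if $\prec$ is a strict well-ordering of $O$. It is an *$\omega$-model* if, in addition, the order type is $\omega$. The universe may be much larger than $O$.

**Proposition 3.** *For any infinite cardinal $\kappa$, the following are equivalent:*

- *(a) $\kappa$ is the loop number of a normal program;*
- *(b) $\kappa$ is the loop number of a disjunctive program;*
- *(c) $\kappa$ is the supremum of the cardinalities of the $\omega$-models of some first-order sentence.*

The main step is to give finite certificates for the absence of small unfounded sets. Let $I$ be a model of a disjunctive program $\Pi$. Each instance $A\leftarrow B,N$ with a true body gives a *clause* $(H,B)$, where $H$ is the set of true atoms in $A$. A set $Y$ *satisfies* a pair $(H,B)$ if $H\subseteq Y$ implies $B\cap Y\neq\emptyset$. By (1), a nonempty $Y\subseteq\mathit{At}(I)$ is unfounded iff it satisfies all clauses.

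Let $\mu$ be an infinite cardinal. A pair $(H,C)$ is a *$\mu$-kernel* if there is a family of clauses $(H,B_i)$, $i<\mu^+$, with $B_i\cap B_j=C$ whenever $i\ne j$. Repetitions are allowed, so every clause is a $\mu$-kernel.

**Lemma 3.** *A true atom $a$ belongs to an unfounded set of size at most $\mu$ iff every finite set of $\mu$-kernels is satisfied by some set containing $a$.*

*Proof.* Let $Y$ be unfounded with $|Y|\le\mu$, and let $(H,C)$ be a $\mu$-kernel. The $\mu^+$ sets $B_i\setminus C$ are pairwise disjoint, so one of them misses $Y$. Since $Y$ satisfies the corresponding clause, it satisfies $(H,C)$. This proves one direction.

For the other, propositional compactness gives a set $X\subseteq\mathit{At}(I)$ that contains $a$ and satisfies all $\mu$-kernels. We claim that for each finite $H\subseteq X$ there is $Z_H\subseteq X$, of size at most $\mu$, that meets $B$ for every clause $(H,B)$.

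Suppose not. Choose clauses $(H,B_i)$ by recursion on $i<\mu^+$ so that $B_i$ misses $X\cap\bigcup_{j<i}B_j$. By the $\Delta$-system lemma, $\mu^+$ members of this family of finite sets have the same pairwise intersection $C$. Then $(H,C)$ is a $\mu$-kernel with $H\subseteq X$ and $C\cap X=\emptyset$. This contradicts the choice of $X$.

Now put $Y_0=\{a\}$, and let $Y_{n+1}$ be the union of $Y_n$ and the sets $Z_H$ for finite $H\subseteq Y_n$. Then $\bigcup_nY_n$ has size at most $\mu$ and satisfies every clause. ∎

We say that a structure *carries* an interpretation $I$ if it describes $I$ on the extent of a unary predicate. We also require it to code the atoms over $I$ as elements, by injective functions with disjoint ranges. These are first-order requirements.

*Proof of Proposition 3.* Clearly (a) implies (b).

*(c) implies (a).* Let $\varphi$ be the given sentence, with functions replaced by their graphs. Conjoin the following statements, which do not change the cardinalities of its $\omega$-models:

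- $\prec$ is a strict linear order of the nonempty set $O$, without a greatest element;
- every element of $O$ that is not least has an immediate predecessor;
- $S(y,x)$ holds iff $y$ is the immediate predecessor of $x$, and $Z(x)$ holds iff $x$ has no immediate predecessor.

Here $S$ and $Z$ are new. Let $\Pi_0$ be

$$p(x)\leftarrow p(y),\qquad q(x)\leftarrow Z(x),\qquad q(x)\leftarrow S(y,x),q(y).\tag{2}$$

By (1), a nonempty set $Y$ of inner atoms is a solution iff two conditions hold. First, $Y$ contains all $p$-atoms or none. Second, whenever $q(a)\in Y$, the element $a$ has an immediate predecessor $b$ with $q(b)\in Y$.

If $M$ is an $\omega$-model, the only solution is the set of all $p$-atoms, so $s(M)$ is the cardinality of $M$. Otherwise there is an infinite chain of immediate predecessors, so $s(M)\le\aleph_0$. Lemma 2 gives a normal program with loop number $\kappa$.

*(b) implies (c).* Let $d$ bound the number of atoms in a rule of $\Pi$. We construct a sentence $\varphi_\Pi$ whose $\omega$-models are described by the following conditions.

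1. The structure carries an interpretation $I$ and an unfounded set of $I$ for $\Pi$.
2. $K$ is a set of elements, and $\mathcal K$ is a set of pairs of sets of at most $d$ true atoms. For each $(H,C)\in\mathcal K$, a family of clauses $(H,B_x)$, $x\in K$, is given with $B_x\cap B_y=C$ for $x\ne y$.
3. For each true atom $a$, some finite subset of $\mathcal K$ is satisfied by no set containing $a$.
4. A bijection between $K$ and the universe is given.

Conditions 1, 2 and 4 are first-order, since sets of at most $d$ atoms can be represented by tuples.

To express condition 3, add addition and multiplication on $O$ with their recursion equations. Call a finite set of pairs of sets of at most $d$ natural numbers a *refutation* if no set containing $0$ satisfies it. This property is decidable, hence definable in arithmetic. Using a binary function constant $g$, say that for each true atom $a$ we have $g(a,0)=a$, and that $n\mapsto g(a,n)$ sends all pairs of some refutation into $\mathcal K$. In an $\omega$-model, such a $g$ exists iff condition 3 holds.

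We claim that, for every infinite $\mu$,

$$\lambda(\Pi)>\mu\quad\text{iff}\quad\varphi_\Pi\text{ has an }\omega\text{-model of size greater than }\mu.\tag{3}$$

In an $\omega$-model of size greater than $\mu$, all members of $\mathcal K$ are $\mu$-kernels, by conditions 2 and 4. By condition 3 and Lemma 3, $I$ has no unfounded set of size at most $\mu$. By condition 1, $I$ is a non-stable model. So $\lambda(\Pi)>\mu$.

Conversely, let $I$ have an unfounded set but none of size at most $\mu$. Its universe then has more than $\mu$ elements. Choose $K$ of size $\mu^+$, and let $\mathcal K$ be the set of all $\mu$-kernels. By Lemma 3, $I$ expands to an $\omega$-model of the sentences expressing conditions 1–3. Take an elementary substructure of size $\mu^+$ containing $O\cup K$, and add the bijection. This proves (3).

If $\kappa=\lambda(\Pi)$ is uncountable, (3) shows that $\varphi_\Pi$ witnesses (c). For $\kappa=\aleph_0$, use the sentence $\forall x\,O(x)$. ∎

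**Example 1.** The $\omega$-models of

$$\forall yz\,\bigl(\forall x\,(O(x)\to(E(x,y)\leftrightarrow E(x,z)))\to y=z\bigr)$$

have maximum size $2^{\aleph_0}$. Next, take the sentence saying that the universe has a linear order in which the predecessors of each element inject into $O$. Its $\omega$-models have maximum size $\aleph_1$. So both cardinals are loop numbers of normal programs.

Let $\omega_1^{\mathrm{CK}}$ be the least nonrecursive ordinal. The Hanf number of $\omega$-logic is $\beth_{\omega_1^{\mathrm{CK}}}$, a result of Morley and Barwise (see Barwise and Kunen 1971; Barwise 1975, Chapter VII). That is, a sentence with $\omega$-models of size at least $\beth_\alpha$ for every $\alpha<\omega_1^{\mathrm{CK}}$ has arbitrarily large $\omega$-models. Moreover, for each such $\alpha$, some sentence has an $\omega$-model of size at least $\beth_\alpha$ but not arbitrarily large ones. With Proposition 3 this gives the following.

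**Corollary 1.** *For every disjunctive program $\Pi$, either $\lambda(\Pi)<\beth_{\omega_1^{\mathrm{CK}}}$ or $\lambda(\Pi)=\infty$. No smaller bound works, even for normal programs.*

The proof also gives the complexity of deciding whether countable extended loops suffice.

**Corollary 2.** *The set of disjunctive programs with $\lambda(\Pi)\le\aleph_0$ is $\Pi^1_1$-complete.*

*Proof.* The sentences with no uncountable $\omega$-model form a $\Pi^1_1$ set. This follows from Keisler's (1970) completeness theorem for $\omega$-logic with the quantifier "there exist uncountably many." Since $\varphi_\Pi$ is computable from $\Pi$, (3) gives the upper bound.

The sentences with no $\omega$-model form a $\Pi^1_1$-complete set. Given a relational sentence, relativize it to a new unary predicate that contains $O$. The result has arbitrarily large $\omega$-models if the given sentence has an $\omega$-model, and none otherwise. Construction (2) yields a program with $\lambda=\infty$ in the first case and $\lambda\le\aleph_0$ in the second. ∎

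## Programs with Quantifiers in Bodies

With universal quantifiers in bodies, an atom can depend on infinitely many atoms at once, and the compactness argument of Lemma 3 fails. Ordinal ranks take the place of finite certificates.

**Proposition 4.** *For any infinite cardinal $\kappa$, the following are equivalent:*

- *(a) $\kappa$ is the loop number of an extended program whose heads are atoms;*
- *(b) $\kappa$ is the supremum of the cardinalities of the well-ordered models of some first-order sentence.*

Let $I$ be a model of such a program. Say that $Y$ *blocks* an atom $a$ if no instance with head $a$ has a body that survives $Y$. If $Y$ blocks $a$, so does every superset of $Y$. By (1), a nonempty $Y\subseteq\mathit{At}(I)$ is unfounded iff it blocks all its members.

A *ranking* of $Z\subseteq\mathit{At}(I)$ is a map $\rho$ from $Z$ to a well-ordered set such that

$$\text{no }a\in Z\text{ is blocked by }\{b\in Z:\rho(b)\ge\rho(a)\}.\tag{4}$$

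The next lemma is a form of the familiar level-mapping argument (Fages 1994).

**Lemma 4.** *A set $Z\subseteq\mathit{At}(I)$ contains no unfounded set iff it has a ranking. If $|Z|\le\mu$ and $\mu$ is infinite, the ranking can be chosen with values in $\mu^+$.*

*Proof.* If $Y\subseteq Z$ is unfounded, a member of $Y$ of least rank violates (4). If $Z$ contains no unfounded set, every nonempty subset of $Z$ has a member that it does not block. Remove such members one at a time, by transfinite recursion, and let $\rho(a)$ be the stage at which $a$ is removed. ∎

*Proof of Proposition 4.* *(b) implies (a).* Replace functions by their graphs, and conjoin the statement that $\prec$ is a strict linear order of $O$. Let $\Pi_0$ be

$$p(x)\leftarrow p(y),\qquad q(x)\leftarrow\forall y\,(q(y)\lor\neg(y\prec x)).$$

The second rule requires that a solution containing $q(a)$ contain $q(b)$ for some $b\prec a$. Over a well-ordered model, the only solution is therefore the set of all $p$-atoms. Over any other model, a descending sequence gives a countable solution. Apply Lemma 2.

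*(a) implies (b).* Given $\Pi$, let $\varphi_0$ say the following:

- the structure carries an interpretation $I$ and an unfounded set of $I$ for $\Pi$;
- $\prec$ is a strict linear order of $O$;
- for every element $e$, the set $Z_e$ consists of true atoms, and $\rho(e,\cdot)$ maps $Z_e$ into $O$ and satisfies (4).

Here the family $Z_e$ is given by a binary predicate constant, and (4) is first-order. Let $\varphi_1$ be a universal Skolem form of $\varphi_0$. Let $\varphi$ be the conjunction of $\varphi_1$ with these statements:

- a bijection between $O$ and the universe is given;
- nonempty sets $D_c$, $c\in O$, are given, each closed under the functions of $\varphi_1$;
- whenever $c\prec d$, we have $D_c\subseteq D_d$, and some $e\in D_d$ has $\mathit{At}(I)\cap D_c\subseteq Z_e$.

We claim that, for every infinite $\mu$, we have $\lambda(\Pi)>\mu$ iff $\varphi$ has a well-ordered model of size greater than $\mu$.

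Take such a model. Let $D$ be the union of the sets $D_c$ over the first $\mu^+$ elements $c$ of $O$. The substructure on $D$ satisfies the universal sentence $\varphi_1$, hence $\varphi_0$, and its order is a well-ordering. So it carries a non-stable model $I'$ of $\Pi$, with $\mathit{At}(I')\subseteq\mathit{At}(I)\cap D$.

Since $\mu^+$ is regular, every set of at most $\mu$ true atoms of $I'$ lies in one of these sets $D_c$. It therefore lies in $Z_e\cap D$ for some $e\in D$. By $\varphi_0$ in the substructure, $Z_e\cap D$ has a ranking with respect to $I'$. By Lemma 4 it contains no unfounded set of $I'$. Thus $\lambda(\Pi)>\mu$.

Conversely, let $I$ have an unfounded set but none of size at most $\mu$. On a sufficiently large universe, take a structure that carries $I$, in which $O$ has order type $\mu^+$ and the sets $Z_e$ are exactly the sets of at most $\mu$ true atoms. By Lemma 4 it expands to a model of $\varphi_1$.

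By recursion on $c\in O$, choose $D_c$ of size at most $\mu$, closed under the functions of $\varphi_1$ and containing $c$. For each $b\prec c$, require also that $D_c$ include $D_b$ and contain an element $e$ with $Z_e=\mathit{At}(I)\cap D_b$. The substructure on $\bigcup_cD_c$ contains $O$ and has size $\mu^+$. With a bijection added, it is a well-ordered model of $\varphi$.

The claim gives (b) for uncountable $\kappa$. For $\kappa=\aleph_0$, say that $O$ is the universe and that every element other than the least has an immediate predecessor. ∎

**Example 2.** Consider a sentence saying that

- $O$ has a first limit element $w$, and the predecessors of each element of $O$ inject into those of $w$;
- $E$ is an extensional relation on the universe;
- $\rho$ maps the universe into $O$, and $E(x,y)$ implies $\rho(x)\prec\rho(y)$.

In a well-ordered model, $O$ has order type at most $\omega_1$. The Mostowski collapse therefore embeds the universe into $V_{\omega_1}$. Also $V_{\omega_1}$ itself expands to a well-ordered model. So $\beth_{\omega_1}$ is the loop number of an extended program with atomic heads. By Corollary 1, it is not the loop number of any disjunctive program.

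## Extension to Arbitrary Sentences

A *$\Pi^2_1$ sentence* has the form $\forall\mathcal X_1\dots\mathcal X_m\,\psi$ and contains no nonlogical constants. The quantifiers of $\psi$ range over elements and over all relations on the universe. Each $\mathcal X_j$ ranges over all sets of tuples of relations, and occurs in atomic formulas $\mathcal X_j(R_1,\dots,R_n)$. By padding, we assume that all relation variables have the same arity $k\ge2$.

The truth of such a sentence $\Psi$ depends only on the cardinality of the universe. Let $\min(\Psi)$ be the least infinite cardinal at which $\Psi$ is true, or $\infty$ if there is none.

**Proposition 5.** *Let $\kappa$ be an infinite cardinal or $\infty$. The following are equivalent:*

- *(a) $\kappa$ is the loop number of a program of existential rules;*
- *(b) $\kappa$ is the loop number of an extended program whose heads are disjunctions of at most two atoms;*
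- *(c) $\kappa$ is the loop number of a first-order sentence;*
- *(d) $\kappa=\min(\Psi)$ for some $\Pi^2_1$ sentence $\Psi$.*

*The programs in (a) and (b) can be computed from $\Psi$.*

Each of (a) and (b) implies (c). The next two subsections prove the remaining implications.

### From Sentences to Third-Order Logic

**Lemma 5.** *Let $\mu$ be infinite. If $\lambda(F)>\mu$, then $F$ has a non-stable model of size at most $2^\mu$ with no unfounded set of size at most $\mu$.*

*Proof.* Let $I$ have an unfounded set $U$ but none of size at most $\mu$. For each set $Y$ of atoms, fix a countable family of Skolem functions for the structure $(I,Y)$.

Build an increasing chain of nonempty sets $D_i$, $i<\mu^+$, of size at most $2^\mu$. Require $D_{i+1}$ to be closed under the functions for $(I,U)$, and under those for $(I,Y)$ whenever $Y$ is a set of at most $\mu$ atoms with arguments in $D_i$. This is possible because $(2^\mu)^\mu=2^\mu$. Let $J$ be the restriction of $I$ to the union of the chain. It has size at most $2^\mu$.

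The restriction of $(I,U)$ to this union is an elementary substructure, so $J$ has an unfounded set. Every set $Y$ of at most $\mu$ atoms over $J$ has its arguments in some $D_i$. Hence $(J,Y)$ is an elementary substructure of $(I,Y)$, and $Y$ is not unfounded in $J$. ∎

*Proof that (c) implies (d).* Let $A$ be an infinite set of size $\mu$. By Lemma 5, $\lambda(F)\le\mu$ is equivalent to the following statement.

> For every interpretation $I$ whose universe is a family of subsets of $A$, and for every $U$, if $U$ is unfounded in $I$ then some set of at most $|A|$ atoms is unfounded in $I$.

Here $I$ and $U$ are given by finitely many third-order variables over $A$, with functions represented by their graphs. First-order quantifiers over $I$ become second-order quantifiers over $A$.

The quantifier over small sets of atoms is also second-order. Indeed, the $p$-atoms of such a set can be written as

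$$\{p(R_1[a],\dots,R_n[a]):a\in S\},$$

where $S\subseteq A$, each $R_i\subseteq A^2$, and $R_i[a]=\{b:R_i(a,b)\}$. So the displayed statement is a $\Pi^2_1$ sentence $\Psi$, and $\min(\Psi)=\lambda(F)=\kappa$. ∎

### From Third-Order Logic to Programs

We use a linear order together with codes for relations that make $\Psi$ appear false on the initial segment determined by each element. If the order is long enough, the codes must miss some relation, and the missing relation will supply a small unfounded set.

Let $\Psi=\forall\mathcal X_1\dots\mathcal X_m\,\psi$. Conjoin to $\psi$ the second-order statement that the universe is infinite. Then $\Psi$ is false at every nonzero cardinal below $\min(\Psi)$.

The signature $\tau$ has object constants $0,1$ and predicate constants $O,\prec,E,X_1,\dots,X_m,\mathit{In},\mathit{Val}$. The letters $c$ and $e$ serve as variables. For $c\in O$ and any element $e$, put

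$$A_c=\{x\in O:x\preceq c\},\qquad R_{c,e}=\{\mathbf x\in A_c^k:E(e,\mathbf x)\}.$$

Call a relation $R\subseteq A_c^k$ *coded* if it equals $R_{c,e}$ for some $e$.

Form a first-order formula $\psi^c$ from $\psi$ as follows. Restrict the quantifiers over elements to $A_c$. Replace each relation variable $R$ by an unrestricted object variable $e_R$. Replace $R(\mathbf x)$ by $E(e_R,\mathbf x)$, and $\mathcal X_j(R_1,\dots,R_n)$ by $X_j(c,e_{R_1},\dots,e_{R_n})$.

Let $\varphi$ say that

- $0\ne1$, and $\prec$ is a strict linear order of $O$ with least element $0$;
- $\mathit{In}(c,\mathbf x)$ holds iff $c\in O$ and $\mathbf x\in A_c^k$;
- $\mathit{Val}(c,e,\mathbf x,v)$ holds iff $\mathit{In}(c,\mathbf x)$ holds and $v$ is $1$ or $0$ according as $E(e,\mathbf x)$ is true or false;
- for $c\in O$, the truth of $X_j(c,e_1,\dots,e_n)$ depends only on $c$ and the relations $R_{c,e_i}$;
- $\neg\psi^c$ holds for all $c\in O$.

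**Lemma 6.**

- *(i) If $M\models\varphi$, $c\in O$ and $|A_c|=\min(\Psi)$, then some relation $R\subseteq A_c^k$ is not coded.*
- *(ii) For every infinite cardinal $\mu\le\min(\Psi)$, the sentence $\varphi$ has a model $M_\mu$ in which $O$ has order type $\mu$ and, for every $c\in O$, all relations $R\subseteq A_c^k$ are coded.*

*Proof.* (i) Otherwise the predicates $X_j(c,\dots)$ would give values of the $\mathcal X_j$ that falsify $\psi$ on $A_c$. But $\Psi$ is true on $A_c$.

(ii) Let $O$ be $\mu$. For each subset of $\mu^k$, add an element that codes it through $E$. Every $A_c$ has size less than $\mu$, so some values of the $\mathcal X_j$ falsify $\psi$ on $A_c$. Choose such values for each $c$, and use them to define $X_j(c,\dots)$. ∎

Both programs have an inner predicate constant $t$ of arity $k+2$. For $c\in O$ and $R\subseteq A_c^k$, let

$$\Gamma(c,R)=\{t(c,\mathbf x,1):\mathbf x\in R\}\cup\{t(c,\mathbf x,0):\mathbf x\in A_c^k\setminus R\}.$$

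Put $\kappa=\min(\Psi)$. By Lemma 2, it suffices to prove two things for each program. Every model of $\varphi$ must have a solution of size at most $\kappa$, and $s(M_\mu)\ge\mu$ must hold for every infinite cardinal $\mu\le\kappa$.

*Proof that (d) implies (a).* Let $\Pi_0$ be

$$\begin{array}{rcl}
p(x)&\leftarrow&p(0)\\
\exists x\,(p(x)\land x\prec y)&\leftarrow&p(y),\ 0\prec y\\
t(c,\mathbf x,v)&\leftarrow&\neg O(c)\\
t(c,\mathbf x,v)&\leftarrow&\mathit{In}(c,\mathbf z),\ t(c,\mathbf z,0),\ t(c,\mathbf z,1)\\
\exists\mathbf x v\,(t(c,\mathbf x,v)\land\mathit{Val}(c,e,\mathbf x,v))&\leftarrow&O(c).
\end{array}$$

Every $M^+$ satisfies these rules. For the second rule take $x=0$, and for the last note that $A_c$ is nonempty. By (1), a nonempty set $Y$ of inner atoms is a solution iff the following hold, one for each rule.

1. If $Y$ contains a $p$-atom, it contains $p(0)$.
2. If $0\prec c$ and $Y$ contains $p(x)$ for all $x\prec c$, then it contains $p(c)$.
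3. If $Y$ contains an atom $t(c,\dots)$, then $c\in O$.
4. If $c\in O$ and $Y$ contains an atom $t(c,\dots)$, then $\Gamma(c,R)\subseteq Y$ for some $R$.
5. $Y$ includes no set $\Gamma(c,R)$ with $R$ coded.

Over $M_\mu$, conditions 3–5 exclude all $t$-atoms. By conditions 1 and 2 and transfinite induction, a solution contains $p(c)$ for every $c\in O$. Thus $s(M_\mu)\ge\mu$.

Over an arbitrary $M$, let $W$ be the set of all $c\in O$ for which $A_c$ is well-ordered. Then $\{p(c):c\in W\}$ is a solution. If it has more than $\kappa$ members, some $c\in W$ has $|A_c|=\kappa$. Lemma 6(i) gives an uncoded relation $R\subseteq A_c^k$. Then $\Gamma(c,R)$ is a solution of size $\kappa$. ∎

*Proof that (d) implies (b).* Let $\Pi_0$ be

$$\begin{array}{rcl}
p(x)&\leftarrow&\neg O(x)\\
p(x)&\leftarrow&O(y),\ p(y)\\
q(x)&\leftarrow&\forall y\,(q(y)\lor\neg(y\prec x))\\
t(c,\mathbf x,v)&\leftarrow&\neg O(c)\\
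t(c,\mathbf x,0)\lor t(c,\mathbf x,1)&\leftarrow&\top\\
t(c,\mathbf z,w)&\leftarrow&\forall\mathbf x v\,(t(c,\mathbf x,v)\lor\neg\mathit{Val}(c,e,\mathbf x,v)).
\end{array}$$

Again every $M^+$ is a model. A nonempty set $Y$ of inner atoms is a solution iff the following hold.

1. The set of $p$-atoms in $Y$ is empty or is $\{p(c):c\in O\}$.
2. If $q(a)\in Y$, then $q(b)\in Y$ for some $b\prec a$.
3. $Y$ never contains both $t(c,\mathbf x,0)$ and $t(c,\mathbf x,1)$.
4. If $Y$ contains an atom $t(c,\dots)$, then $c\in O$ and $Y$ meets $\Gamma(c,R)$ for every coded $R$.

By condition 3, for each $c\in O$ a solution misses some $\Gamma(c,R)$. Over $M_\mu$, condition 4 therefore excludes all $t$-atoms, and condition 2 excludes all $q$-atoms. So $s(M_\mu)=\mu$.

Now let $M$ be arbitrary. If $\prec$ is not a well-ordering, there is a countable solution consisting of $q$-atoms. If $|O|\le\kappa$, use $\{p(c):c\in O\}$. In the remaining case some $c$ has $|A_c|=\kappa$, and some $R\subseteq A_c^k$ is uncoded. The set $\Gamma(c,A_c^k\setminus R)$ meets $\Gamma(c,R')$ for every $R'\ne R$. So it is a solution of size $\kappa$. This completes the proof of Proposition 5. ∎

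### Consequences

**Example 3.** Let $\Psi$ say that there is no linear order on the subsets of the universe $A$ in which every subset has at most $|A|$ predecessors. This is a $\Pi^2_1$ sentence, and it is true at an infinite $\mu$ iff $2^\mu>\mu^+$. We obtain a fixed program of existential rules whose loop number is the least cardinal at which the generalized continuum hypothesis fails, or $\infty$ if it never fails. In particular, countable extended loops suffice for this program iff the continuum hypothesis is false.

The *Löwenheim number* of second-order logic is the supremum, over all satisfiable second-order sentences, of the least size of a model.

**Corollary 3.** *The supremum of the loop numbers other than $\infty$ is the Löwenheim number of second-order logic. This holds both for arbitrary sentences and for programs of existential rules.*

*Proof.* A second-order sentence becomes a $\Pi^2_1$ sentence when its constants are replaced by existentially quantified relations. So the least size of its models, if infinite, is the loop number of a program of existential rules.

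Conversely, let $\min(\Psi)=\kappa$ be a cardinal. A second-order sentence can say that the elements of the universe code all $k$-ary relations on an infinite subset $A$, and that $\Psi$ is true on $A$. This sentence is satisfiable, and all its models have size at least $2^\kappa$. ∎

The last corollary uses two classical arguments (see Kanamori 2003). One is Hanf and Scott's proof that measurable cardinals are $\Pi^2_1$-indescribable. The other is the stretching of well-ordered models by iterated ultrapowers.

**Corollary 4.** *Suppose that a measurable cardinal exists, and let $\nu$ be the least one.*

- *(i) No measurable cardinal is the loop number of a sentence.*
- *(ii) Every extended program with atomic heads has loop number less than $\nu$ or equal to $\infty$.*
- *(iii) Some program of existential rules has loop number $2^\nu$.*

*Proof.* (i) Let $\Psi$ be true at a measurable $\mu$, and let $j:V\to N$ be an ultrapower embedding with critical point $\mu$. The class $N$ contains all relations on $\mu$, so $\Psi$ is true at $\mu$ in $N$. Since $\mu<j(\mu)$, elementarity gives an infinite cardinal below $\mu$ at which $\Psi$ is true. So $\mu\neq\min(\Psi)$, and Proposition 5 applies.

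(ii) The value $\nu$ is excluded by (i). If the loop number were a cardinal above $\nu$, the sentence from Proposition 4 would have a well-ordered model $M$ of size greater than $\nu$, but not arbitrarily large ones. The iterated ultrapower embeddings $j_\alpha$ for a measure on $\nu$ have transitive targets and satisfy $j_\alpha(\nu)\ge\alpha$. So the structures $j_\alpha(M)$ are well-ordered models of unbounded size, a contradiction.

(iii) A second-order sentence can say that the universe codes the power set of a set that carries a nonprincipal countably complete ultrafilter. Its smallest model has size $2^\nu$. Apply Proposition 5 as in Corollary 3. ∎

## Conclusion

We have determined which infinite cardinals occur as the least size of extended loops needed to characterize stable models.

- For normal and for disjunctive programs, they are the suprema of the sizes of $\omega$-models of first-order sentences.
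- For extended programs with atomic heads, they are the corresponding suprema for well-ordered models.
- For arbitrary sentences, they are the cardinals $\min(\Psi)$ for $\Pi^2_1$ sentences $\Psi$. Existential heads reach all of these, and so do disjunctive heads combined with quantifiers in bodies.

The first class is strictly smaller than the second. The second is strictly smaller than the third if a measurable cardinal exists. We have not determined whether ZFC alone separates those two.

The closest earlier results are the sufficient conditions of Lee and Meng (2008; 2011) for finite loops to be enough. When such a condition holds on all interpretations, the loop number is finite by Proposition 2. First-order definability, studied by Zhang and Zhou (2010) and Chen et al. (2011), is a different property. The stable models of $p(x)\leftarrow p(y)$ are defined by $\neg\exists x\,p(x)$, although its loop number is $\infty$.

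Schlipf (1987) showed that circumscription can define infinite cardinals, so that its decision problems depend on set theory. His results concern the minimal models themselves, whereas loop numbers measure how many atoms must be removed to refute a model that is not stable. Baldwin and Shelah (2011) obtained essentially the Löwenheim number of second-order logic from a problem about saturation and omitting types. Our use of structures that code all small relations is akin to their use of saturation.
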